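# Global Convergence of On-Policy Self-Distillation with the Nonlinear SCF Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hamiltonian model can be trained without converged labels by fitting self-consistent field (SCF) corrections of its own predictions. The existing guarantee for this procedure linearizes the SCF map, the network, and the energy. It also fits in a metric built from the unknown solution, and it controls only the occupied–virtual entries. We prove a guarantee without these simplifications for a two-stage form of the method. The first stage fits in the inverse of a shifted Coulomb kernel. Under a stability condition that leaves the Coulomb strength unrestricted, it approaches the best representable error, up to an explicit factor, from every initial model and for every closed prediction family. The second stage fits in the actor's own response metric. When the family is regular and its best error is small, this stage converges linearly to the unique global minimizer over the family of the true DFT energy plus an anchor penalty. The penalty can be omitted for the families treated previously, and the rate is arbitrarily close to the linearized one. We also show that the stability threshold is sharp, that the original metric can fail away from the solution, and that minimizing the energy over arbitrary affine families is NP-hard.

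## 1 Introduction

Kohn–Sham density functional theory (DFT) defines the Hamiltonian of a molecule as a fixed point of the SCF map (Kohn & Sham, 1965). Networks can predict this matrix from the geometry, but supervised training pays for a complete SCF calculation per example. On-policy self-distillation (OPSD; Anonymous, 2026) avoids that cost. An actor predicts Hamiltonians, a solver improves them, and a learner regresses on the improved matrices.

The main theorem of the OPSD paper describes the limit of this loop when the network cannot fit all corrections. With a linearized SCF map and an affine prediction family, fitting in the response metric of the exact solution is projected gradient descent on a quadratic model of the energy. The statement therefore concerns infinitesimal errors. The intended application is transfer to new chemistry, where the initial errors are large and orbitals may be occupied in the wrong order. The theorem also leaves the orbital energies uncontrolled, since its metric ignores the entries that determine them to first order.

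In this paper we analyze distillation with the exact zero-temperature SCF map, which is nonlinear and is discontinuous where the predicted gap closes. Convergence of the solver does not settle the question, because fitting can turn a convergent iteration into a divergent one (Anonymous, 2026, Appendix C.7). We need a quadratic loss that the learner can evaluate and in which a correction reduces the error of *every* prediction. We show that the inverse of a shifted Coulomb kernel provides one.

Our main result (Theorem 1) compares with the earlier guarantee as follows.

| | OPSD Theorem 1 | Theorem 1 below |
|---|---|---|
| SCF map | Linearized | Exact, from any initial prediction |
| Prediction family | Affine | Any closed set for the error bound; regular, with small best error, for exact minimization |
| Entries controlled | Occupied–virtual | All |
| Fitting metric | Requires the solution | Computable without it |
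| Limit minimizes | Quadratic energy model | True energy, anchored if necessary |

The global statement uses a stronger stability condition than the linearized one, and Section 5 shows that it must. Under the original condition alone, we obtain a local nonlinear theorem whose infinitesimal form is the earlier result (Theorem 2). Earlier work is discussed in Appendix B.

## 2 Preliminaries

This section fixes the electronic-structure problem and states the guarantee that we improve. Appendix A lists the main symbols.

**Kohn–Sham DFT.** We fix finitely many flow states, that is, network inputs, each with an orthonormalized basis. A prediction $x=(H_1,\dots,H_n)$ consists of one real symmetric matrix per state. Predictions form a Euclidean space $\mathcal X$ with the Frobenius inner product. Matrix operations act state by state, and traces and energies are summed over states. For a self-adjoint operator $Z\succeq0$ on $\mathcal X$, we write $\|u\|_Z^2=\langle u,Zu\rangle$.

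Let $\mathcal D_0$ be the set of closed-shell densities, which in each state are twice an orthogonal projector of rank $n_{\rm occ}$. Let $\mathcal D$ be its convex hull. The energy $\mathcal E$ is $C^1$ near $\mathcal D$, and $F=\nabla\mathcal E$ is the Fock build.

**The SCF map.** The density $P(x)$ minimizes $\langle x,P\rangle$ over $\mathcal D_0$, with ties broken arbitrarily. We set
$$\Phi(x)=F(P(x)),\qquad \Phi_\alpha(x)=(1-\alpha)x+\alpha\Phi(x),\qquad E(x)=\mathcal E(P(x)).$$
Throughout, $x^\star=\Phi(x^\star)$ has HOMO–LUMO gap at least $\delta>0$ in every state, and $\mathcal E$ is $C^2$ near $P^\star=P(x^\star)$. We write $\mathcal K=\nabla^2\mathcal E(P^\star)$ and $E^\star=E(x^\star)$. No gap is assumed for any other prediction.

**Response.** At a gapped $x$, the map $P$ is smooth. The operator $\chi(x)=-\mathrm DP(x)$ is self-adjoint, with
$$\|u\|_{\chi(x)}^2=4\sum_{\rm states}\ \sum_{i\ {\rm occ},\ a\ {\rm virt}}\frac{(c_a^\top u\,c_i)^2}{\epsilon_a-\epsilon_i},$$
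where $c_p,\epsilon_p$ are the orbitals and orbital energies of $x$. Let $\chi^\star=\chi(x^\star)$. Its range $\mathcal O$ is the occupied–virtual subspace at $x^\star$. Let $A$ be the compression of $\mathrm I+\mathcal K\chi^\star$ to $\mathcal O$.

**The linearized guarantee.** Suppose that the spectrum of $A$ lies in $[\delta_{\rm stab},1+\Lambda]$, with $\delta_{\rm stab}>0$. OPSD Theorem 1 considers linearized corrections, fitted in the $\chi^\star$ metric over an affine family of occupied–virtual entries. For a step $0<\eta<2/(1+\Lambda)$, the iterates converge to the minimizer over that family of $Q(x)=\frac12\langle x-x^\star,\chi^\star A(x-x^\star)\rangle$. The proof gives the rate
$$q_\eta=\max\{|1-\eta\delta_{\rm stab}|,\ |1-\eta(1+\Lambda)|\}<1.$$

## 3 Two-stage distillation with the SCF map

Let $\mathcal A\subset\mathcal X$ be the set of predictions that the network can produce. We assume that it is closed and nonempty. As in the OPSD analysis, the learner solves a least-squares problem over $\mathcal A$ in each round.

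### 3.1 The screened metric

We split the Fock build into a positive linear part, which may be arbitrarily large, and a remainder controlled by the gap. Let $\mu$ be the midgap energy of $x^\star$ in each state, and define
$$\mathcal Mu=\tfrac14\big(|x^\star-\mu I|\,u+u\,|x^\star-\mu I|\big).$$
This operator satisfies $\mathcal M\succeq(\delta/4)\mathrm I$.

**Assumption 1** (Global stability)**.** There are self-adjoint operators $\mathcal J\succeq0$ and $\mathcal N\succ0$ and a number $\gamma\in(0,1)$ such that $\mathcal N\preceq\gamma\mathcal M$ and
$$\|F(P)-F(P^\star)-\mathcal J(P-P^\star)\|_{\mathcal N^{-1}}\le\|P-P^\star\|_{\mathcal N}\qquad(P\in\mathcal D).\tag{1}$$

**Definition 1** (Screened metric)**.** Put $\mathcal G=\mathcal J+\mathcal N$. The screened metric is $W=\mathcal G^{-1}$. We fix a number $L$ with $\gamma\mathcal G\preceq L\mathcal N$.

In the basic example, $\mathcal J$ is the Coulomb operator and $\|V_{\rm xc}(P)-V_{\rm xc}(P^\star)\|\le\kappa\|P-P^\star\|$ with $0<\kappa<\delta/4$. Then
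$$W=(\mathcal J+\kappa\mathrm I)^{-1},\qquad\gamma=4\kappa/\delta,\qquad L=4(\|\mathcal J\|+\kappa)/\delta .$$
The loss needs only the Coulomb integrals and the number $\kappa$. The energy need not be convex, and every Hartree model with a gapped solution qualifies. For a quadratic energy such as Hartree–Fock, it suffices that $\mathcal K\succeq-\mathcal N\succeq-\gamma\mathcal M$, since one can take $\mathcal J=\mathcal K+\mathcal N$.

### 3.2 The two fitting stages

The first stage fits $b$ damped SCF cycles in the screened metric:
$$x_{k+1}\in\operatorname*{arg\,min}_{y\in\mathcal A}\ \|y-\Phi_\alpha^b(x_k)\|_W^2 .\tag{2}$$
Its output $\bar x$ is both the starting point $y_0$ and the anchor of the second stage. For a weight $\lambda\ge0$, that stage is
$$y_{k+1}\in\operatorname*{arg\,min}_{y\in\mathcal A}\ \|y-\Phi_\eta(y_k)\|_{\chi(y_k)}^2+\lambda\|y-(1-\eta)y_k-\eta\bar x\|^2 .\tag{3}$$
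A round of (3) costs one Fock build per state. Its metric comes from the diagonalization that the correction already requires, and it stays fixed during the fit. Neither stage differentiates through the solver.

We will show that (3) minimizes
$$U(y)=E(y)+\tfrac\lambda2\|y-\bar x\|^2 .$$

## 4 Theoretical guarantees

Two questions arise. How close does distillation come to the solution from an arbitrary model? And when does it find the lowest energy that the network can represent? The first answer needs no structure on $\mathcal A$. The second needs the following. All proofs are in Appendix C.

**Definition 2** (Regular family)**.** Fix $\lambda,c\ge0$ and $\nu,r_0>0$, and put $Z=\chi^\star+\lambda\mathrm I$. The family $\mathcal A$ is *regular* if

- **(R1)** $\|y-x\|_Z^2\ge\nu\|y-x\|^2$ for all $x,y\in\mathcal A$;
- **(R2)** $\operatorname{dist}(y-x,T_x\mathcal A)\le c\|y-x\|^2$ for all $x,y\in\mathcal A$ within distance $r_0$ of $x^\star$, where $T_x\mathcal A$ is the Bouligand tangent cone.

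Condition (R1) is automatic when $\lambda>0$. It also holds with $\lambda=0$ when $\mathcal A\subset x^\star+\mathcal O$, the occupied–virtual setting of the linearized theorem. Condition (R2) bounds the curvature. It holds with $c=0$ for convex sets, and with some finite $c$ for closed embedded $C^2$ submanifolds. When $\lambda>0$, we choose the spectral interval $[\delta_{\rm stab},1+\Lambda]$ to contain $1$.

**Theorem 1** (Global convergence of distillation)**.** *Let Assumption 1 hold, and let $x_0\in\mathcal A$ be arbitrary. Put*
$$\rho=\min_{y\in\mathcal A}\|y-x^\star\|_W,\qquad\alpha=\frac1{1+L},\qquad q=1-\frac{1-\gamma}{1+L}.$$

*(i) If $\mathcal A$ is convex and $b=1$, the iteration (2) satisfies*
$$\|x_k-x^\star\|_W\le q^k\|x_0-x^\star\|_W+\frac{\rho}{\sqrt{1-q^2}} .$$
*If $\mathcal A$ is any closed set and $b=\lceil(1+L)\log4/(1-\gamma)\rceil$, it satisfies*
$$\|x_k-x^\star\|_W\le2^{-k}\|x_0-x^\star\|_W+2\rho .$$
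*In both cases, $0\le E(x_k)-E^\star\le L(1+L/2)\|x_k-x^\star\|_W^2$, and every orbital energy has error at most $\|\mathcal G\|^{1/2}\|x_k-x^\star\|_W$.*

*(ii) Fix the constants of Definition 2, a step $0<\eta<2/(1+\Lambda)$, and $q'\in(q_\eta,1)$. There are $\rho_0,C>0$, independent of $\mathcal A$ and $x_0$, with the following property. Suppose that $\mathcal A$ is regular and $\rho\le\rho_0$. Let $\bar x=x_k$ for any $k$ at which the first term of the applicable bound in (i) is at most $\rho_0$. Then $U$ has a unique global minimizer $x^\dagger$ on $\mathcal A$, the iteration (3) is well defined, and*
$$\|y_j-x^\dagger\|_Z\le(q')^j\|\bar x-x^\dagger\|_Z,\qquad\|x^\dagger-x^\star\|\le C\|\bar x-x^\star\| .\tag{4}$$
*In particular, when $\lambda=0$ the limit is the global minimizer of the true DFT energy over $\mathcal A$.*

Part (i) has no smallness condition. Its convergence constants depend only on $L$ and $\gamma$, with no further dependence on the basis size, the number of molecules, or the architecture. The number of Fock builds per state needed to enter the second stage is
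$$O\!\left(\frac{1+L}{1-\gamma}\Big(1+\log_+\frac{\|x_0-x^\star\|_W}{\rho_0}\Big)\right).$$
Assumption 1 permits $\delta_{\rm stab}=1-\gamma/2$ and $\Lambda=L/2$, so part (ii) needs no extra spectral hypothesis. Appendix C.3 extends part (i) to replay, inexact fits, and safeguarded DIIS, and for convex families to round-dependent actor averaging.

The central estimate is a contraction in the norm in which the learner fits. Theorem 4 of the OPSD paper takes such a contraction as a hypothesis.

**Proposition 1** (Contraction in the fitting metric)**.** *Under Assumption 1, for every $x\in\mathcal X$ and $0<\alpha\le1/(1+L)$,*
$$\|\Phi_\alpha(x)-x^\star\|_W\le\big(1-\alpha(1-\gamma)\big)\|x-x^\star\|_W .$$

The second stage needs only the hypothesis of the linearized theorem.

**Theorem 2** (Exact energy minimization under local stability)**.** *Replace Assumption 1 by $\delta_{\rm stab}>0$, and fix constants as in Theorem 1(ii). There are $r,d_0,C>0$ such that the following holds for every regular $\mathcal A$ and every $\bar x\in\mathcal A$ with $\|\bar x-x^\star\|\le d_0$. The function $U$ has a unique minimizer $x^\dagger$ on $\{y\in\mathcal A:\|y-x^\star\|\le r\}$, the iteration (3) is well defined, and (4) holds. If $P^\star$ is the unique minimizer of $\mathcal E$ on $\mathcal D_0$, then $x^\dagger$ is the unique minimizer of $U$ on all of $\mathcal A$.*

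To recover the earlier result, take $\lambda=0$ and an affine family in $x^\star+\mathcal O$. Shrink the family and the starting point toward $x^\star$ by a factor $t$. As $t\to0$, the rescaled update (3) tends to the linearized update, and the rescaled energy $t^{-2}(E-E^\star)$ tends to $Q$.

## 5 Limits of the guarantees

Each restriction in Theorem 1 responds to an actual obstruction. Two-orbital states suffice to show this.

**The stability threshold.** Local stability does not imply global convergence, even for a network that can represent every matrix.

**Proposition 2.** *For each $\gamma\in(1,2)$ there is a problem with $\delta_{\rm stab}>0$ that satisfies the inequalities of Assumption 1, and a start from which (2) with $\mathcal A=\mathcal X$ converges to a wrong solution for all $b\ge1$, all $\alpha\in(0,1]$, and every positive definite fitting metric. For each $\gamma<1$, the factor in Proposition 1 cannot be lowered.*

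**The fitting metric.** A fixed metric chosen without reference to the interaction can fail on a convex, exactly representable problem. This applies to the Frobenius metric and to $\chi^\star$.

**Proposition 3.** *There are a solution $x^\star$ and a line $\mathcal A=x^\star+\mathbb RX\subset x^\star+\mathcal O$ with the following property. For every $W'\succeq0$ with $W'X\ne0$, some convex quadratic energy satisfies Assumption 1 at $x^\star$, while one-cycle distillation in the metric $W'$ has a fixed point other than $x^\star$ for every step size. For all small steps, a half-line of starts stays bounded away from $x^\star$. A spurious fixed point can also occur for (3) with $\lambda=0$.*

**Small representation error.** When $\rho$ is unrestricted, no polynomial-time procedure minimizes the true energy over affine families unless $\mathrm P=\mathrm{NP}$.

**Proposition 4.** *Approximating $\inf_{\mathcal A}(E-E^\star)$ within any constant factor is NP-hard, even for noninteracting states and affine families $\mathcal A\subset x^\star+\mathcal O$.*

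**The anchor.** Without (R1), lowering the energy can destroy the predicted spectrum.

**Proposition 5.** *There are affine families arbitrarily close to $x^\star$ on which $E$ has no minimizer and the predicted gap tends to infinity along every minimizing sequence.*

## 6 Conclusion

Under Assumption 1, distillation with the exact SCF map approaches the best representable Hamiltonians, up to an explicit factor, from any initial model. For regular families with small representation error, a second stage then finds the global minimizer of the true energy, anchored when necessary.

Several limitations remain. The flow states are fixed, and we do not count the cost of solving the least-squares problems. The threshold $\rho_0$ is not explicit, and it bounds the error summed over all states. Our losses differ from the MAE and wavefunction-alignment losses implemented in OPSD, and we report no experiments. Finally, we have not verified Assumption 1 for a production functional. It forces the smallest eigenvalue of $A$ above $1/2$, a necessary condition met by three of the four water geometries in Table 4 of the OPSD paper.

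# Appendix

## A Notation

| Symbol | Meaning | Defined |
|---|---|---|
| $\mathcal E$, $E$ | Energy of a density; energy of a prediction | §2 |
| $\chi(x)$, $\mathcal O$, $q_\eta$ | Response; occupied–virtual subspace; linearized rate | §2 |
| $\mathcal J$, $\mathcal N$, $\mathcal M$ | Positive interaction; remainder bound; gap operator | §3.1 |
| $\mathcal G$, $W$ | $\mathcal J+\mathcal N$; its inverse | §3.1 |
| $\gamma$, $L$ | Stability ratio; interaction strength | §3.1 |
| $\bar x$, $\lambda$, $U$ | Anchor; its weight; anchored energy | §3.2 |
| $Z$, $\rho$ | $\chi^\star+\lambda\mathrm I$; best representable error | §4 |

## B Related work

**Training with the SCF equations.** The closest work is the OPSD paper (Anonymous, 2026). We take from it the actor–learner loop, the response metric, and the model of fitting as a projection. Other methods minimize the SCF residual (Zhang et al., 2024), minimize the energy directly (Li et al., 2024; Zhang et al., 2026), or learn the SCF update (Lou et al., 2026). We know of no earlier theorem that gives global convergence of SCF distillation over a restricted prediction family.

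**SCF convergence.** Cancès et al. (2021) give the local theory. Liu et al. (2014) prove global convergence when all iterates have a gap that dominates both the Coulomb and exchange–correlation kernels. At positive temperature, Herbst & Levitt (2021) prove global convergence for small damping, and Cai & Lindsey (2025) analyze the Hartree iteration as mirror descent. These results concern the unrestricted solver. Garber (2019) obtains linear convergence of Frank–Wolfe from an eigengap at the optimum alone, and our use of the gap is in the same spirit.

**Sources of the techniques.** In Fourier variables, the screened metric has the form of the preconditioner of Kerker (1981). Here it serves as a fitting norm, and the SCF step is not preconditioned. The trace identity in Lemma 1 is standard (see Bach et al., 1999). The proof of Proposition 1 combines quadratic constraints in the manner of Lessard et al. (2016). Identity (9) is the zero-temperature form of formulas of Gonze (1996) and Herbst & Levitt (2021). Condition (R2) is a local form of positive reach (Federer, 1959). Appendix C.3 extends the argument of OPSD Theorem 4. Its approximation factor is familiar from projected fixed-point equations (see Mou et al., 2020), and its factor two for nonconvex projections also appears in Oymak et al. (2018).

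## C Theory and proofs

### C.1 Global inequalities for the density and the energy

For $x\in\mathcal X$, write $e=x-x^\star$ and $p=P^\star-P(x)$.

**Lemma 1.** *Every $P\in\mathcal D_0$ satisfies $\langle x^\star,P-P^\star\rangle=\|P-P^\star\|_{\mathcal M}^2$. Consequently, $\langle e,p\rangle\ge\|p\|_{\mathcal M}^2$ for every $x$.*

*Proof.* Write $P=2\Pi$, $P^\star=2\Pi^\star$, and $D=\Pi-\Pi^\star$. Then $D^2=\Pi+\Pi^\star-\Pi\Pi^\star-\Pi^\star\Pi$. In the orbitals of $x^\star$, this gives $(D^2)_{\rm oo}=-D_{\rm oo}$ and $(D^2)_{\rm vv}=D_{\rm vv}$. Since $D$ is traceless in each state,
$$\langle x^\star,2D\rangle=2\operatorname{Tr}\big((x^\star-\mu I)D\big)=2\operatorname{Tr}\big(|x^\star-\mu I|D^2\big)=\|2D\|_{\mathcal M}^2 .$$
Finally, $\langle e,p\rangle=\langle x,P^\star-P(x)\rangle+\langle x^\star,P(x)-P^\star\rangle$. The first term is nonnegative by the definition of $P(x)$. □

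**Lemma 2.** *Under Assumption 1, the following hold.*

*(a) $\|\Phi(x)-x^\star\|_W\le\|p\|_{\mathcal G}\le L\|e\|_W$.*

*(b) $P^\star$ is the unique minimizer of $\mathcal E$ on $\mathcal D_0$, and $E(x)-E^\star\le L(1+L/2)\|e\|_W^2$.*

*(c) The spectrum of $A$ lies in $[1-\gamma/2,\,1+L/2]$.*

*Proof.* (a) By (1), $x^\star-\Phi(x)=\mathcal Jp+s$ with $\|s\|_{\mathcal N^{-1}}\le\|p\|_{\mathcal N}$. For every $u$,
$$\langle u,\mathcal Jp+s\rangle\le\|u\|_{\mathcal J}\|p\|_{\mathcal J}+\|u\|_{\mathcal N}\|p\|_{\mathcal N}\le\|u\|_{\mathcal G}\|p\|_{\mathcal G}.$$
The $W$- and $\mathcal G$-norms are dual, which gives the first inequality. Since $\mathcal G\preceq L\mathcal M$, Lemma 1 gives
$$\|p\|_{\mathcal M}^2\le\|e\|_W\|p\|_{\mathcal G}\le\sqrt L\,\|e\|_W\|p\|_{\mathcal M}.$$
Thus $\|p\|_{\mathcal M}\le\sqrt L\|e\|_W$, and the second inequality follows.

(b) Let $P\in\mathcal D_0$ and $v=P-P^\star$. Integrate $F$ along the segment from $P^\star$ to $P$. Lemma 1 and (1) give
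$$\Big|\mathcal E(P)-E^\star-\|v\|_{\mathcal M}^2-\tfrac12\|v\|_{\mathcal J}^2\Big|\le\tfrac12\|v\|_{\mathcal N}^2 .$$
Hence $(1-\gamma/2)\|v\|_{\mathcal M}^2\le\mathcal E(P)-E^\star\le(1+L/2)\|v\|_{\mathcal M}^2$. Now use the bound on $\|p\|_{\mathcal M}$ from (a).

(c) Each $v\in\mathcal O$ is tangent at $P^\star$ to a curve in $\mathcal D_0$. Applying (1) to first order along this curve gives $|\langle v,(\mathcal K-\mathcal J)v\rangle|\le\|v\|_{\mathcal N}^2$. Therefore $-\gamma\|v\|_{\mathcal M}^2\le\langle v,\mathcal Kv\rangle\le L\|v\|_{\mathcal M}^2$.

On the entry $(a,i)$, $\mathcal M$ multiplies by $(\epsilon_a-\epsilon_i)/4$ and $\chi^\star$ by $2/(\epsilon_a-\epsilon_i)$. For $u\in\mathcal O$ and $v=\chi^\star u$, we thus have $\|v\|_{\mathcal M}^2=\frac12\|u\|_{\chi^\star}^2$. Since $\langle u,\chi^\star Au\rangle=\|u\|_{\chi^\star}^2+\langle v,\mathcal Kv\rangle$ and $A$ is self-adjoint in the $\chi^\star$ metric, the claim follows. □

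### C.2 Proof of Proposition 1

In this proof, $|\cdot|$ and $(\cdot,\cdot)$ denote the $W$-norm and its inner product. With $s$ as in Lemma 2(a), set
$$f=x^\star-\Phi(x)=\mathcal Jp+s,\qquad g=\mathcal Gp,\qquad a=\gamma e,\qquad t=\frac{\alpha\gamma}{1-\alpha}.$$
The bound on $\alpha$ gives $0<t\le\gamma/L$, so $t\mathcal G\preceq\mathcal N$. Lemmas 1 and 2(a) give
$$(a,g)=\gamma\langle e,p\rangle\ge\|p\|_{\mathcal N}^2,\qquad|f|^2\le|g|^2=\|p\|_{\mathcal J}^2+\|p\|_{\mathcal N}^2 .\tag{5}$$

*Bound the remainder.* Each eigenvalue $j\ge0$ of $\mathcal N^{-1/2}\mathcal J\mathcal N^{-1/2}$ satisfies $t(1+j)\le1$. Hence $1/(1+j)=1-j/(1+j)\le1-tj$, which means $\mathcal NW\mathcal N\preceq\mathcal N-t\mathcal J$. Also $W\preceq\mathcal N^{-1}$. Since $g-f=\mathcal Np-s$,
$$|g-f|^2\le2|\mathcal Np|^2+2|s|^2\le4\|p\|_{\mathcal N}^2-2t\|p\|_{\mathcal J}^2 .\tag{6}$$

*Cancel the Coulomb terms.* Let $z=(1+t)g-f$. Expanding the squares and then applying (5) and (6),
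$$|z|^2+t(2+t)|f|^2=(1+t)\big(|g-f|^2+t|g|^2+t|f|^2\big)\le2(1+t)(2+t)\|p\|_{\mathcal N}^2 .\tag{7}$$

*Complete the square.* We have $(2+t)|a|^2-2(a,z)\ge-|z|^2/(2+t)$. Together with (5) and (7), this gives
$$\begin{aligned}\frac{(1+t)^2|a|^2-|a-tf|^2}{t}&=(2+t)|a|^2-2(a,z)+2(1+t)(a,g)-t|f|^2\\&\ge2(1+t)\|p\|_{\mathcal N}^2-\frac{|z|^2+t(2+t)|f|^2}{2+t}\ \ge\ 0 .\end{aligned}$$
Finally, $\Phi_\alpha(x)-x^\star=(1-\alpha)e-\alpha f=\frac{1-\alpha}{\gamma}(a-tf)$. Its norm is at most $(1-\alpha)(1+t)|e|=(1-\alpha+\alpha\gamma)|e|$. □

### C.3 The first stage with replay and inexact fitting

Consider a teacher $\mathcal T$ that satisfies
$$\|\mathcal T(x)-x^\star\|_W\le q_b\|x-x^\star\|_W\qquad(x\in\mathcal X),\quad 0<q_b<1 .\tag{8}$$
By Proposition 1, $\mathcal T=\Phi_\alpha^b$ qualifies with $q_b=(1-\alpha(1-\gamma))^b$.

Other solvers qualify after a safeguard. Proposition 1 and Lemma 2(a) give
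$$(1-\gamma)\|x-x^\star\|_W\le\|x-\Phi(x)\|_W\le(1+L)\|x-x^\star\|_W .$$
A DIIS candidate therefore satisfies (8) whenever its $W$-residual is at most $q_b(1-\gamma)/(1+L)$ times that of $x$. If this test fails, the teacher returns $\Phi_\alpha^b(x)$.

A quadratic loss on a buffer of whole rounds amounts to fitting their weighted mean. Accordingly, let $z_k$ be any convex combination of the targets $\mathcal T(x_j)$ with $\max\{0,k-\tau\}\le j\le k$. The learner returns $\hat x_k\in\mathcal A$ with $\|\hat x_k-z_k\|_W^2\le\operatorname{dist}_W(z_k,\mathcal A)^2+\xi^2$. The actor becomes $x_{k+1}=m_kx_k+(1-m_k)\hat x_k$.

**Theorem 3** (Shared fitting with replay)**.** *Under (8), we have $\|x_k-x^\star\|_W\le\sigma^{k/(\tau+1)}\|x_0-x^\star\|_W+R$ in each of the following cases.*

*(a) $\mathcal A$ is convex and $0\le m_k\le m<1$, with*
$$\sigma=1-(1-m)(1-q_b),\qquad R=\frac\rho{\sqrt{1-q_b^2}}+\frac\xi{1-q_b}.$$

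*(b) $\mathcal A$ is any closed set, $m_k=0$, and $q_b<1/2$, with $\sigma=2q_b$ and $R=(\rho+\xi)/(1-2q_b)$.*

*Proof.* Translate $x^\star$ to the origin and use the $W$-norm $|\cdot|$. Choose $x_{\mathcal A}\in\mathcal A$ with $|x_{\mathcal A}|=\rho$.

In case (a), let $y$ be the projection of $z=z_k$ onto $\mathcal A$. The inequality $(z-y,x_{\mathcal A}-y)\le0$ places $y$ in the ball with diameter $[z,x_{\mathcal A}]$. Thus
$$|y|\le\tfrac12\big(|z+x_{\mathcal A}|+|z-x_{\mathcal A}|\big)\le\sqrt{|z|^2+\rho^2}.$$
Convexity also gives $|\hat x_k-y|^2\le|\hat x_k-z|^2-|y-z|^2\le\xi^2$. In case (b),
$$|\hat x_k|\le|z|+|\hat x_k-z|\le|z|+|x_{\mathcal A}-z|+\xi\le2|z|+\rho+\xi .$$

In both cases, (8) yields $|\hat x_k|\le\varphi(\max_j|x_j|)$, where $j$ ranges over the buffer. In (a), $\varphi(u)=\sqrt{q_b^2u^2+\rho^2}+\xi$, with Lipschitz constant $\ell=q_b$. In (b), $\varphi(u)=2q_bu+\rho+\xi$, with $\ell=2q_b$. Each $\varphi$ is nondecreasing on $[0,\infty)$ and satisfies $\varphi(R)\le R$. Hence $u_k=(|x_k|-R)_+$ obeys
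$$u_{k+1}\le m_ku_k+(1-m_k)\ell\max_ju_j\le\sigma\max_ju_j .$$
Induction gives $u_k\le\sigma^{k/(\tau+1)}u_0$. □

### C.4 The second stage and the proofs of Theorems 1 and 2

*Proof of Theorem 2.* Put $d=\|\bar x-x^\star\|$. Constants $C,C_1,C_2,\dots$ depend on the electronic problem and the fixed parameters, but not on $\mathcal A$ or $\bar x$. We decrease $d_0$ finitely many times.

*(a) The fit is an exact gradient step.* A gapped $x$ is diagonal in its own orbitals, so $\chi(x)x=0$. Near $x^\star$, the chain rule gives
$$\nabla E(x)=\chi(x)\big(x-\Phi(x)\big),\qquad\nabla^2E(x^\star)=\chi^\star+\chi^\star\mathcal K\chi^\star .\tag{9}$$
Let $Z(x)=\chi(x)+\lambda\mathrm I$. Up to an additive constant, half the objective of (3) at the actor $x$ is
$$h_x(y)=\tfrac12\|y-x\|_{Z(x)}^2+\eta\langle\nabla U(x),y-x\rangle .$$

Let $\mathcal H=\nabla^2U(x^\star)$. By (9) and the spectral hypothesis, $\delta_{\rm stab}Z\preceq\mathcal H\preceq(1+\Lambda)Z$. Thus $-q_\eta Z\preceq Z-\eta\mathcal H\preceq q_\eta Z$. Polarization and rescaling give
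$$|\langle w,(Z-\eta\mathcal H)v\rangle|\le q_\eta\|w\|_Z\|v\|_Z .\tag{10}$$

Choose $\varepsilon\in(0,1)$ with $(q_\eta+\varepsilon)/(1-\varepsilon)\le q'$, and put $\omega=\frac\nu2\min\{\delta_{\rm stab},\varepsilon/(1+\eta)\}$. Choose $r\le r_0$ so that, on the closed ball $\mathcal B$ of radius $r$ about $x^\star$, all predictions are gapped, $U$ is $C^2$, and
$$\|Z(x)-Z\|\le\omega,\qquad\|\nabla^2U(x)-\mathcal H\|\le\omega .$$
This choice does not depend on $\bar x$. On $\mathcal B$ we have $\|\nabla U(x)\|\le C(\|x-x^\star\|+d)$.

Suppose that a differentiable function $h$ has a local minimum over $\mathcal A$ at $x\in\mathcal B$. Its gradient pairs nonnegatively with $T_x\mathcal A$, so (R2) gives
$$\langle\nabla h(x),y-x\rangle\ge-c\,\|\nabla h(x)\|\,\|y-x\|^2\qquad(y\in\mathcal A\cap\mathcal B).\tag{11}$$

*(b) Minimizers lie near the solution.* For $y\in\mathcal A\cap\mathcal B$, Taylor's formula and (R1) give
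$$U(y)-U(\bar x)\ge-Cd\,\|y-\bar x\|+\tfrac14\delta_{\rm stab}\nu\|y-\bar x\|^2 .$$
Let $x^\dagger$ be any minimizer of $U$ on the compact set $\mathcal A\cap\mathcal B$. Then $\|x^\dagger-\bar x\|\le C_1d$, which proves the second bound in (4). For small $d_0$, the point $x^\dagger$ is interior to $\mathcal B$, so it is a local minimizer over $\mathcal A$.

*(c) One round contracts.* Suppose that $x\in\mathcal A$ and $\|x-x^\dagger\|_Z\le\|\bar x-x^\dagger\|_Z$. By (R1), $\|x-x^\star\|\le C_2d$, so $x\in\mathcal B$. For every $y\in\mathcal A$,
$$\|y-x\|_{Z(x)}^2\ge(\nu-\omega)\|y-x\|^2\ge\tfrac\nu2\|y-x\|^2 .$$
Hence $h_x$ attains its minimum on $\mathcal A$. Any minimizer $x^+$ has $h_x(x^+)\le h_x(x)=0$, so $\|x^+-x\|\le4\eta\|\nabla U(x)\|/\nu\le C_3d$. In particular, $x^+\in\mathcal B$.

Put $v=x-x^\dagger$ and $w=x^+-x^\dagger$. Apply (11) to $h_x$ at $x^+$ with $y=x^\dagger$, and to $\eta U$ at $x^\dagger$ with $y=x^+$. Both gradients have norm $O(d)$. Adding the two inequalities gives
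$$\langle w,Z(x)w\rangle\le\big\langle w,\ Z(x)v-\eta\big(\nabla U(x)-\nabla U(x^\dagger)\big)\big\rangle+C_4d\,\|w\|^2 .$$
The gradient difference is within $\omega\|v\|$ of $\mathcal Hv$. Therefore
$$\|w\|_Z^2\le\langle w,(Z-\eta\mathcal H)v\rangle+(1+\eta)\omega\|w\|\|v\|+(\omega+C_4d)\|w\|^2 .$$
Require $C_4d_0\le\varepsilon\nu/2$. Both $v$ and $w$ are differences of points of $\mathcal A$, so (10) and (R1) give
$$\|w\|_Z^2\le(q_\eta+\varepsilon)\|w\|_Z\|v\|_Z+\varepsilon\|w\|_Z^2 .$$
Thus $\|w\|_Z\le q'\|v\|_Z$. Induction from $y_0=\bar x$ shows that (3) is well defined and proves (4). By (R1), any such sequence converges to $x^\dagger$. Since $x^\dagger$ was an arbitrary minimizer on $\mathcal A\cap\mathcal B$, that minimizer is unique.

*(d) The minimizer is global.* Assume that $P^\star$ is the unique minimizer of $\mathcal E$ on $\mathcal D_0$. Let $y\in\mathcal A$ satisfy $U(y)\le U(\bar x)$. It suffices to show that $y\in\mathcal B$.

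Put $v=y-\bar x$. Since $U(\bar x)\le E^\star+Cd^2$ and $E(y)\ge E^\star$, both $E(y)-E^\star$ and $\lambda\|v\|^2$ are $O(d^2)$. By compactness of $\mathcal D_0$, we have $\|P(y)-P^\star\|\le\pi(d)$, where $\pi$ depends only on the electronic problem and $\pi(d)\to0$ as $d\to0$.

Every Hamiltonian commutes with its density, so
$$[\,y-x^\star,P^\star]=[\,y,P^\star-P(y)] .$$
The left side has norm $2\|(y-x^\star)_{\mathcal O}\|$, where the subscript denotes orthogonal projection onto $\mathcal O$. The right side has norm at most $2\|y\|\pi(d)$. Consequently,
$$\|v_{\mathcal O}\|\le d+\pi(d)\big(\|x^\star\|+d+\|v\|\big).$$
By (R1), $\sqrt\nu\|v\|\le\|\chi^\star\|^{1/2}\|v_{\mathcal O}\|+Cd$. For small $d_0$, the term containing $\pi(d)\|v\|$ can be absorbed on the left. This gives $\|v\|\le C(d+\pi(d))$, so $y\in\mathcal B$. □

*Proof of Theorem 1.* For (i), apply Proposition 1 and Theorem 3 with $\tau=\xi=m_k=0$. In the nonconvex case, $q^b\le e^{-b(1-\gamma)/(1+L)}\le1/4$, so we may take $q_b=1/4$. Lemma 2(b) gives the energy bound. Weyl's inequality and $\|e\|\le\|\mathcal G\|^{1/2}\|e\|_W$ give the bound on orbital energies.

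For (ii), Lemma 2(b) and (c) supply the hypotheses of Theorem 2, including uniqueness of the ground state. Part (i) gives
$$\|\bar x-x^\star\|\le\|\mathcal G\|^{1/2}\Big(1+\max\big\{2,(1-q^2)^{-1/2}\big\}\Big)\rho_0 .$$
Choose $\rho_0$ so that the right side equals $d_0$. □

### C.5 Proofs for Section 5

Each state has two orbitals, one of them occupied. Let
$$H^\star=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For the solution $H^\star$, we have $\mathcal M=\frac12\mathrm I$, $\mathcal O=\mathbb RX$, and $\chi^\star X=X$. For $(s,u)\ne(0,0)$,
$$P(sH^\star+uX)=I-\frac{sH^\star+uX}{\sqrt{s^2+u^2}} .\tag{12}$$

*Proof of Proposition 2.* Take $\mathcal E(P)=\langle H^\star,P\rangle-\frac\gamma4\|P-P^\star\|^2$. The inequalities of Assumption 1 hold with $\mathcal J=0$ and $\mathcal N=\gamma\mathcal M$, and $A=1-\gamma/2>0$. For $s<0$, (12) gives $\Phi(sH^\star)=(1-\gamma)H^\star$.

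If $\gamma>1$, the half-line $s<0$ is invariant under $\Phi_\alpha$, and its points converge to $(1-\gamma)H^\star\neq H^\star$. With $\mathcal A=\mathcal X$ every fit is exact, so the metric plays no role. If $\gamma<1$, the error ratio of $\Phi_\alpha$ at $sH^\star$ tends to $1-\alpha(1-\gamma)$ as $s\uparrow0$. □

*Proof of Proposition 3.* Let $H(u)=H^\star+uX$, $p(u)=P^\star-P(H(u))$, and $g=W'X$. Since $W'\succeq0$ and $g\neq0$, we have $\langle g,X\rangle>0$. By (12), $p(u)$ is a positive multiple of $uX+(1-\sqrt{1+u^2})H^\star$, so $p(1)$ and $p(2)$ are linearly independent. Choose $u_0\in\{1,2\}$ such that $p(u_0)$ is not parallel to $g$, and set
$$v=\frac{p(u_0)}{\|p(u_0)\|}-\frac g{\|g\|}.$$
Then $\langle v,p(u_0)\rangle>0>\langle v,g\rangle$.

For $t>0$, the convex energy $\mathcal E(P)=\langle H^\star,P\rangle+\frac t2\langle v,P-P^\star\rangle^2$ satisfies Assumption 1 with $\mathcal J=t\,v\otimes v$, $\mathcal N=\frac14\mathrm I$, and $\gamma=\frac12$. Fitting $\Phi_\eta(H(u))$ in the metric $W'$ gives the update $u\mapsto u-\eta\psi(u)$, where
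$$\psi(u)=u+t\,\langle v,p(u)\rangle\,\frac{\langle g,v\rangle}{\langle g,X\rangle}.$$
Choose $t>0$ so that $\psi(u_0)=0$. Then $u_0$ is fixed for every $\eta$. Since $\psi'$ is bounded, the update is nondecreasing in $u$ for small $\eta$, and $[u_0,\infty)$ is then invariant.

For the last claim, take $u_0=1$ and $g=\chi(H(1))X$. This is nonzero because $X$ does not commute with $H(1)$. It is not parallel to $p(1)$, because $\langle g,H(1)\rangle=0<\langle p(1),H(1)\rangle$. The same construction makes $H(1)$ a fixed point of (3) with $\lambda=0$. □

*Proof of Proposition 4.* For a system of linear equations $a_s^\top\theta=b_s$, $s=1,\dots,n$, with integer coefficients, let $\mathrm{OPT}$ be the least number of equations violated by a rational $\theta$. Arora et al. (1997) prove that approximating $\mathrm{OPT}$ within any constant factor is NP-hard.

Let the integer $\bar a\ge1$ bound the absolute values of the coefficients, and put $t=n\cdot n!\,\bar a^{\,n}$, which has polynomial bit length. Use $n$ noninteracting states with $\mathcal E(P)=\sum_s\langle H^\star,P_s\rangle$. Let the predictions be $H^\star+u_sX$, where $u_s=t(a_s^\top\theta-b_s)$. By (12),
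$$E-E^\star=2\sum_s\big(1-(1+u_s^2)^{-1/2}\big),$$
so the infimum is at most $2\,\mathrm{OPT}$.

For any real $\theta$, the equations with $|u_s|<1$ form a consistent system. Otherwise, Cramer's rule applied to a minimal inconsistent subsystem gives an integer vector $y$, supported on these equations, with $\sum_sy_sa_s=0$, $\sum_sy_sb_s\ne0$, and $\|y\|_1\le t$. This would imply
$$1\le\Big|\sum_sy_sb_s\Big|=\frac1t\Big|\sum_sy_su_s\Big|<1 .$$
Hence at least $\mathrm{OPT}$ states have $|u_s|\ge1$, and the infimum is at least $(2-\sqrt2)\,\mathrm{OPT}$. A constant-factor approximation of the infimum therefore gives one of $\mathrm{OPT}$. □

*Proof of Proposition 5.* Take $\mathcal E(P)=\langle H^\star,P\rangle$ and $\mathcal A=\{sH^\star+uX:s\in\mathbb R\}$ for a fixed $u\ne0$. Its distance from $H^\star$ is $\sqrt2|u|$. By (12), the energy is $-2s/\sqrt{s^2+u^2}$, which is strictly decreasing in $s$. Every minimizing sequence therefore has $s\to\infty$, and its predicted gap $2\sqrt{s^2+u^2}$ diverges. □
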